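\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Problem}{\bf Problem}
\newtheorem{Assumption}{\bf Assumption}
\newtheorem{Definition}{\bf Definition}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Proposition}{\bf Proposition}
\newtheorem{Corollary}{\bf Corollary}
\newtheorem{Remark}{\bf Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\xxi}{\boldsymbol{\xi}}
\newcommand{\eeta}{\boldsymbol{\eta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\overline{h}}
\newcommand{\OV}{\Omega_{\mathrm{VHIP}}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sat}{sat}
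\DeclareMathOperator{\sgn}{sgn}

\title{Feedback with Maximal Domain of Attraction for Balancing the Variable Height Inverted Pendulum Under Height and Force Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A legged robot can reject a stronger push by moving its center of mass vertically, but only within the travel and strength of its legs. For the planar variable-height inverted pendulum (VHIP) with bounded stiffness, the controller based on the instantaneous capture input is guaranteed to work on an inner approximation of the capture basin. This paper extends the guarantee to the largest possible set. We treat the 2D and 3D VHIP on a fixed convex support polygon, with positive lower and upper stiffness bounds, optional limits on the vertical force, and optional strict limits on the height. Friction is not modeled. For any target in the interior of the set of static postures, we construct a static, locally Lipschitz feedback that respects all constraints and makes the target exponentially stable. It recovers every state from which any admissible input can steer the pendulum to that target. These states form exactly the interior of the capture basin, and they are recognized by intersecting one line segment with the support polygon. The analysis rests on a comparison principle that orders the time constants of the pendulum by its height trajectories.
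\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{W}{hen} a humanoid robot falls after a push, either no admissible motion could have saved it, or its controller failed to find one. Capturability analysis \cite{Koolen12} describes the first kind of failure, and a good balance controller should eliminate the second. For the linear inverted pendulum this has been achieved. The instantaneous capture point \cite{Pratt06} decides whether the robot can stop, and feeding it back to the zero moment point (ZMP) maximizes the domain of attraction \cite{Sugihara09}.

For the variable-height inverted pendulum (VHIP), comparable results are known when few constraints are imposed. Koolen et al.\ \cite{Koolen16} found the exact region, and a controller attaining it, for a planar point foot subject only to unilateral contact. Garc\'ia et al.\ \cite{Garcia19b} extended the exact test to a 3D polygonal foot, again under unilateral contact only, and proposed controllers that carry an auxiliary state. Input limits were handled by sliding mode control for the planar model with a fixed ZMP \cite{Garcia19a}. Van Hofslot et al.\ \cite{Hofslot19} studied height and force limits in the plane using bang-bang vertical accelerations.

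With both a polygonal foot and bounded stiffness, Caron et al.\ \cite{Caron20a} characterized capture inputs by a boundedness condition and computed them by trajectory optimization. The stabilizer of \cite{Caron20b} includes force and height limits and is derived from a linearization. The closest work to ours is that of Liu et al.\ \cite{Liu21}, who introduced the instantaneous capture input (ICI). Their main theorem gives a static feedback for the planar VHIP that solves the balance control problem on the interior of an inner approximation of the capture basin. It leaves some recoverable states uncovered, and it represents the limits of the leg only through the stiffness bounds.

This paper removes both restrictions. We work with a fixed convex foot, a positive lower stiffness bound, no friction constraint, and targets in the interior of the set of static postures. There are three contributions.
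First, a comparison principle shows that two bang-bang vertical motions bound the effect of every height variation strategy under simultaneous stiffness, force and height limits (Propositions \ref{comp} and \ref{ext}).
Second, we determine exactly which states can be steered to the target under these limits, in 2D and 3D (Theorem \ref{region}).
Third, and this is the main result, we give one static, locally Lipschitz feedback that recovers all of these states (Theorem \ref{main}). The feedback is continuous even though the motions that delimit its domain use discontinuous forces.

\section{Problem Formulation}

Let $\rr\in\R^2$ be the horizontal position of the center of mass (CoM), with $\rr\in\R$ in the planar model. Let $z$ be its height and $v=\dot z$. The VHIP is
\begin{equation}\label{vhip}
\ddot\rr=\lambda(\rr-\p),\qquad \ddot z=f-g,\qquad f=\lambda z,
\end{equation}
where $\p$ is the ZMP, $\lambda$ the virtual leg stiffness, and $f$ the vertical force per unit mass. The state is $\x=(\rr,z,\dot\rr,v)$. The constraints are
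\begin{align}
&\p\in P, &&\lambda^-\le\lambda\le\lambda^+,\label{con1}\\
&h^-<z<h^+, &&F^-\le f\le F^+.\label{con2}
\end{align}
The stiffness and force limits together read $f^-(z)\le f\le f^+(z)$, where
\[
f^-(z)=\max\{\lambda^-z,F^-\},\quad f^+(z)=\min\{\lambda^+z,F^+\}.
\]
Both functions are nondecreasing and $\lambda^+$-Lipschitz. The heights at which the CoM can rest have the endpoints
\[
\hl=\max\{h^-,g/\lambda^+\},\qquad \hu=\min\{h^+,g/\lambda^-\}.
\]
The following assumption is in force throughout.

\begin{Assumption}\label{ass}
$P$ is a compact convex polygon (an interval in the planar model) with nonempty interior. The limits satisfy $0<\lambda^-<\lambda^+<\infty$, $0\le F^-<g<F^+\le\infty$ and $0\le h^-<h^+\le\infty$. Moreover, $\hl<\hu$, and $f^-<f^+$ on $(h^-,h^+)$.
\end{Assumption}

The model of \cite{Liu21} is the planar case with $h^-=F^-=0$ and $h^+=F^+=\infty$.

\begin{Definition}[Capturability]
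A measurable input is \emph{admissible} for an initial state if \eqref{con1}--\eqref{con2} hold for all $t\ge0$. The state is \emph{capturable} if, under some admissible input, the CoM position converges and its velocity tends to zero. The capturable states form the \emph{capture basin} $\OV$.
\end{Definition}

An \emph{interior target} is a state $\x^d=(\rr^d,z^d,\mathbf 0,0)$ with $\rr^d\in\inte P$ and $\hl<z^d<\hu$.

\begin{Problem}[Maximal Balance Control]\label{prob}
Given an interior target, find all states that some admissible input steers to it asymptotically, and find one continuous state feedback that does so from all of them.
\end{Problem}

We put the horizontal origin at $\rr^d$ and write $P=\{\p\mid \n_j^T\p\le1,\ j=1,\dots,J\}$. For a horizontal vector $\va$, let
\[
N(\va)=\max_j\n_j^T\va,\qquad \|\va\|=\max_j|\n_j^T\va|.
\]
Since $P$ is bounded, $\|\cdot\|$ is a norm, and $N(\va)\le\|\va\|\le RN(\va)$ with $R=\max_{\p\in P}\|\p\|$. We also use
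\[
\tau^-=\frac1{\sqrt{\lambda^+}},\quad \tau^+=\frac1{\sqrt{\lambda^-}},\quad \Lambda=\frac{\lambda^+}{\lambda^-},\quad \nu=\lambda^-\tau^-.
\]
Finally, $s_+=\max\{s,0\}$, and $\sat_I$ is the projection onto an interval $I$.

\section{Capture Segment for VHIP}

We first recall the ICI and the time constant of the VHIP. We then find the extreme time constants that the vertical constraints permit.

\subsection{The ICI revisited}

In the model of \cite{Liu21}, the ICI is the constant input $(\p,\lambda)=(\rr+\dot\rr/\omega,\omega^2)$, where $\omega>0$ solves $z\omega^2+v\omega=g$. Let $\Omega$ be the set of states whose ICI satisfies \eqref{con1}. Then $\Omega\subset\OV$ \cite[Thm.~2]{Liu21}, and an admissible feedback steers $\inte\Omega$ to any prescribed static posture \cite[Thm.~5]{Liu21}.

When the stiffness varies, the role of $1/\omega$ is taken by a solution of the Riccati equation
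\begin{equation}\label{ric}
\dot\tau=\lambda\tau^2-1,
\end{equation}
see \cite{Hauser04,Hopkins14,Caron20a,Garcia19b}. For every measurable $\lambda:[0,\infty)\to[\lambda^-,\lambda^+]$, exactly one solution stays in $[\tau^-,\tau^+]$. Indeed, this interval is invariant in backward time, which gives existence by compactness. The difference of two such solutions grows exponentially at rate at least $2\nu$, which gives uniqueness. We call this solution the \emph{time constant} of the motion. Its value at time $t$ depends only on the stiffness after $t$. The divergent component of motion (DCM) $\xxi=\rr+\tau\dot\rr$ then satisfies
\begin{equation}\label{dcm}
\dot\xxi=\lambda\tau(\xxi-\p).
\end{equation}

\subsection{Viable vertical motions}

Define the two braking curves
\begin{align*}
v^\up(z)&=\sgn(\hu-z)\Big(2\int_z^{\hu}(g-f^-(s))\,ds\Big)^{1/2},\\
v^\dn(z)&=\sgn(\hl-z)\Big(2\int_{\hl}^z(f^+(s)-g)\,ds\Big)^{1/2}.
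\end{align*}
They are continuous, and on $(h^-,h^+)$ they are $C^1$ with negative derivatives, denoted by $-\gamma^\up$ and $-\gamma^\dn$. This includes the point $\hu$ when $\hu<h^+$, because then $v^\up(z)=\sqrt{\lambda^-}(\hu-z)$ nearby. The point $\hl$ is similar. Comparing signs and integrands gives $v^\dn<v^\up$ on $(h^-,h^+)\cup\{\hl,\hu\}$.

The margins $e^\up=v^\up(z)-v$ and $e^\dn=v-v^\dn(z)$ define the open set
\[
\K=\{(z,v)\mid h^-<z<h^+,\ e^\up>0,\ e^\dn>0\}.
\]
Since $\gamma^\up v^\up=g-f^-$ and $\gamma^\dn v^\dn=g-f^+$, they obey
\begin{equation}\label{edot}
\dot e^\up=\gamma^\up e^\up-(f-f^-),\quad \dot e^\dn=\gamma^\dn e^\dn-(f^+-f).
\end{equation}

A motion $z(\cdot)$ on $[0,\infty)$ is \emph{viable} if it takes positive values in $[h^-,h^+]$, its force lies in $[f^-(z),f^+(z)]$, and $e^\up,e^\dn\ge0$ at all times. Viable motions are used for comparison, so we allow them to touch the height limits. They satisfy $v\le0$ above $\hu$ and $v\ge0$ below $\hl$. Hence a viable motion from height $z_0$ stays in
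\[
Z(z_0)=[\min\{z_0,\hl\},\max\{z_0,\hu\}]
\]
and has bounded velocity.

To compare viable motions we use the variable
\begin{equation}\label{wdef}
w=z^2/\tau+zv.
\end{equation}
Its dynamics does not involve the force:
\begin{equation}\label{wdot}
\dot w=w^2/z^2-gz.
\end{equation}
The next result is a quantitative version, for \eqref{wdot}, of the classical Sturm comparison argument \cite[Ch.~XI]{Hartman}. It is proved, together with \eqref{wdot}, in Appendix \ref{a_comp}.

\begin{Proposition}[Comparison Principle]\label{comp}
Let $M(z)=(z+2g/\lambda^-)/\tau^-$. Any two viable motions $z_1,z_2$ satisfy
\[
w_2(0)-w_1(0)\le M(z_2(0))\,\sup_{t\ge0}\,(z_2(t)-z_1(t))_+.
\]
\end{Proposition}

Thus, from a given state, a motion that is higher at all times has a smaller or equal initial time constant, even if its stiffness is sometimes lower.

\subsection{Capture segment}

Let $(z,v)\in\K$. The \emph{highest motion} applies $f^+$ until the first time $t^\up(z,v)$ at which $e^\up=0$, and then follows $\dot z=v^\up(z)$. In the second phase it applies $f^-$, and it rests at $\hu$ if it arrives there. The \emph{lowest motion} applies $f^-$ until the first time $t^\dn(z,v)$ at which $e^\dn=0$, and then follows $\dot z=v^\dn(z)$. Profiles of this kind were used in \cite{Hofslot19}. Let $T^\up(z,v)$ and $T^\dn(z,v)$ be the initial time constants of the two motions, and set
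\[
b^\star=\frac{z+2g/\lambda^-}{\lambda^-z^2}\,\sinh\frac{t^\star}{\tau^-},\qquad \star\in\{\up,\dn\}.
\]

\begin{Proposition}[Extremal Motions]\label{ext}
The following hold.
\begin{itemize}
\item[(a)] Both motions are well defined and viable. The functions $t^\up,t^\dn,T^\up,T^\dn$ are positive and locally Lipschitz on $\K$.
\item[(b)] Every viable motion from $(z,v)\in\K$ satisfies $T^\up(z,v)\le\tau(0)\le T^\dn(z,v)$.
\item[(c)] Along any trajectory in $\K$ with continuous force $f\in[f^-,f^+]$, almost everywhere
\begin{align*}
\dot T^\up&\le\lambda(T^\up)^2-1+b^\up(f^+-f),\\
\dot T^\dn&\ge\lambda(T^\dn)^2-1-b^\dn(f-f^-).
\end{align*}
\item[(d)] For each $z_0\in(h^-,h^+)$ and $\star\in\{\up,\dn\}$, we have $b^\star\to0$ as $e^\star\to0$, uniformly over $(z,v)\in\K$ with $z\in Z(z_0)$.
\end{itemize}
\end{Proposition}

The proof is in Appendix \ref{a_ext}. Part (c) bounds the loss caused by not using the extreme force. Part (d) says that this loss vanishes at the braking curve, where the opposite extreme becomes necessary. This is what permits a continuous feedback.

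\begin{Definition}[Capture Segment]
For $(z,v)\in\K$, the \emph{capture segment} of $\x$ is
\[
S(\x)=\{\rr+\tau\dot\rr\mid T^\up(z,v)\le\tau\le T^\dn(z,v)\}.
\]
\end{Definition}

\subsection{Comparison to the ICI and the DCM}

Like the ICI, the capture segment is a function of the state alone. The ICI selects the single time constant of a motion with constant stiffness, whereas the segment contains the DCM of every viable motion. It is also simple to evaluate. The stiffness of the highest motion is eventually the constant $g/\hu$, so $T^\up$ is found by integrating \eqref{ric} backward from $\sqrt{\hu/g}$ over a finite time. The same holds for $T^\dn$ with $\hl$.

\section{Capturability Analysis via the Capture Segment}

Consider the set
\begin{equation}\label{D}
\D=\{\x\mid (z,v)\in\K,\ S(\x)\cap\inte P\ne\emptyset\}.
\end{equation}
It does not depend on the target, and it is open by Proposition \ref{ext}(a).

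\begin{Theorem}[Exact Region]\label{region}
Under Assumption \ref{ass}, a state can be steered to a given interior target by an admissible input if and only if it belongs to $\D$. Moreover, $\D=\inte\OV$, and $\OV\setminus\D$ has Lebesgue measure zero.
\end{Theorem}

The proof is in Appendix \ref{a_region}. Necessity comes from Proposition \ref{ext}(b). Sufficiency comes from the controller of the next section, whose analysis does not use Theorem \ref{region}.

\section{Segment-based Balance Control}

\subsection{Overview of the control framework}

The controller selects a point of the capture segment that lies well inside the foot, and the ZMP pushes this point toward the target. The vertical force follows a nominal height regulator. It departs from the regulator only as far as needed to limit the loss in Proposition \ref{ext}(c), in the spirit of pointwise min-norm control \cite{Freeman96}. Once the horizontal motion is small, the ankle strategy suffices for every stiffness, and the correction is switched off.

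The design parameters are any constants with
\begin{equation}\label{gains}
k>0,\quad \kappa\ge1+\Lambda,\quad 0<\epsilon\le\frac1{24\kappa^2R^2\Lambda^{7/2}}.
\end{equation}
They do not depend on the initial state.

\subsection{Ankle strategy}

On $\inte P$ define the nonnegative convex barrier
\[
B(\xxi)=\sum_{j=1}^J\big(-\log(1-\n_j^T\xxi)-\n_j^T\xxi\big),
\]
and put $B=\infty$ elsewhere. With $\tau^d=\sqrt{z^d/g}\in(\tau^-,\tau^+)$, let
\[
Q(\x,\tau)=B(\rr+\tau\dot\rr)+\epsilon\lambda^-(\tau-\tau^d)^2.
\]
For $\x\in\D$, solve the scalar strictly convex problem
\begin{equation}\label{sel}
\tau^*(\x)=\operatorname*{arg\,min}_{T^\up\le\tau\le T^\dn}Q(\x,\tau),
\end{equation}
and set
\[
\xxi^*=\rr+\tau^*\dot\rr,\quad V=Q(\x,\tau^*),\quad \mu=\partial_\tau Q(\x,\tau^*).
\]
The ZMP is given by capture point feedback, with the gain reduced when the foot requires it:
\begin{equation}\label{plaw}
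\p=\frac{\xxi^*}{\max\{1/\kappa,\,N(\xxi^*)\}}.
\end{equation}

\subsection{Height variation strategy}

Let $e_d^\up,e_d^\dn>0$ be the margins at $(z^d,0)$. The nominal regulator is
\begin{equation}\label{nom}
f^0(z,v)=\sat_{[f^-(z),f^+(z)]}\Big(g+k\frac{e_d^\dn}{e^\dn}-k\frac{e_d^\up}{e^\up}\Big).
\end{equation}
We measure the horizontal motion by
\[
L=\max\{\|\rr\|,\ \|\tau^-\dot\rr\|,\ \|\rr+\tau^-\dot\rr\|\},
\]
and put $\ell=1/(\kappa\sqrt\Lambda)$ and $\sigma=\mu\,\sat_{[0,1]}(2L/\ell-1)$. Thus $\sigma=\mu$ for $L\ge\ell$, and $\sigma=0$ for $L\le\ell/2$. The stiffness is $\lambda=f/z$, where
\begin{equation}\label{flaw}
f=\begin{cases}
\max\{f^0,\ f^+-\epsilon\nu/(\sigma b^\up)\},&\sigma>0,\\
f^0,&\sigma=0,\\
\min\{f^0,\ f^-+\epsilon\nu/(|\sigma|b^\dn)\},&\sigma<0.
\end{cases}
\end{equation}

\subsection{Convergence on the maximal region}

The horizontal behavior of the closed loop is described by the next result, proved in Appendix \ref{a_hor}. Let
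\[
U=V+a\|\rr\|,\quad a=\frac{\nu\ell(\tau^-)^2}{2R^2\tau^+},\quad \rho=\frac{\nu}{8\kappa^2R^2\Lambda^2}.
\]

\begin{Proposition}\label{hor}
The policy \eqref{plaw}, \eqref{flaw} is locally Lipschitz on $\D$ and satisfies the input constraints. Along any closed-loop solution in $\D$:
\begin{itemize}
\item[(a)] $\dot U\le-\rho$ at almost all times at which $L\ge\ell$;
\item[(b)] if $L(t_0)<\ell$, then $L$ is nonincreasing for $t\ge t_0$ and $L(t)\le Ce^{-\vartheta(t-t_0)}L(t_0)$, where $C,\vartheta>0$ do not depend on the solution.
\end{itemize}
\end{Proposition}

We can now state the main result, whose proof is in Appendix \ref{a_main}.

\begin{Theorem}[Maximal Balance Control]\label{main}
Let Assumption \ref{ass} hold, let $\x^d$ be an interior target, and choose the parameters as in \eqref{gains}. Under the static, locally Lipschitz policy \eqref{plaw}, \eqref{flaw}, the solution from every $\x_0\in\D$ exists for all $t\ge0$, stays in a compact subset of $\D$, satisfies \eqref{con1}--\eqref{con2}, and converges to $\x^d$. The target is locally exponentially stable.
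\end{Theorem}

Theorems \ref{region} and \ref{main} solve Problem \ref{prob}. No admissible controller steers a state outside $\D$ to the target, even if it is discontinuous, dynamic or open loop. The time needed to absorb a push also has the best possible order near the edge of the foot (see Appendix \ref{a_time}).

\begin{Corollary}[Horizontal Recovery Time]\label{time}
In the setting of Theorem \ref{main}, let $\x_0\in\D$, $\delta=1-\min_{\xxi\in S(\x_0)}N(\xxi)$ and $t_\ell=\inf\{t\ge0\mid L(t)<\ell\}$. The policy achieves
\[
t_\ell\le C'\big(1+\|\rr(0)\|+\log(1/\delta)\big)
\]
with $C'$ independent of $\x_0$. Every admissible input that steers $\x_0$ to the target has $t_\ell\ge\log(1/(2\delta))/(\lambda^+\tau^+)$.
\end{Corollary}

\begin{Remark}
In the model of \cite{Liu21} we have $\inte\Omega\subset\inte\OV=\D$, and the next section shows that the inclusion can be strict. In one respect \cite[Thm.~5]{Liu21} is more permissive: it allows targets on the boundary of the set of static postures. Such a target cannot attract a neighborhood, because non-capturable states lie arbitrarily close to it. In that model it can still be reached from all of $\D$ with one switch. Run our policy for any interior target until the state is in $\inte\Omega$, and then apply the controller of \cite{Liu21}.
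\end{Remark}

\section{Numerical Examples}

The values below are evaluated from formulas; no simulation is involved. On an arc of constant stiffness $\lambda=g/u$, equations \eqref{vhip} and \eqref{ric} conserve
\[
v^2-\lambda(z-u)^2\qquad\text{and}\qquad \frac{g\tau^2-u}{(z+\tau v-u)^2}.
\]
Without force limits, these two quantities determine $T^\up$ and $T^\dn$ through quadratic equations. As in \cite{Liu21}, take $g=9.8$ and $P=[-0.1,0.14]$ in SI units. A forward push gives the velocity $\dot r>0$ to a CoM at rest at $(r,z)=(0,0.6)$. The resulting state is in $\D$ exactly when $\dot r<0.14/T^\up$.

\subsection{Stiffness limits only}

Let $[\lambda^-,\lambda^+]=[12.25,19.6]$, as in \cite{Liu21}. On the braking arc $g\tau^2=z+\tau v=0.8$. The first arc has $u=0.5$, so $g(T^\up)^2=0.5+0.1^2/0.3$ and $T^\up\approx0.2333$. Theorem \ref{main} therefore covers all pushes below approximately $0.600$ m/s, for every interior target, and this threshold is sharp. The guarantee of \cite{Liu21} ends at $0.566$ m/s.

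\subsection{Separate height limits}

The stiffness bounds above were chosen in \cite{Liu21} to represent heights between $0.5$ and $0.8$ m. Suppose instead that $0.5<z<0.8$ is imposed directly and the leg allows $\lambda\in[4.9,39.2]$. The highest motion switches at $(z,v,\tau)\approx(0.659,1.325,0.380)$, and $T^\up\approx0.2074$. The sharp threshold rises to approximately $0.675$ m/s within the same height range.

\section{Conclusion}

For the VHIP on a fixed convex foot with stiffness, force and height limits, two vertical motions determine which states can be steered to an interior target. One static Lipschitz feedback recovers all of them. Friction cones, limits on the leg length as opposed to the height, and angular momentum are not covered. The bound on $\epsilon$ in \eqref{gains} has not been optimized, and the controller remains to be tested on a robot.

\appendices

\section{Proof of Proposition \ref{comp}}\label{a_comp}

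Let $q=w/z=z/\tau+v$. From \eqref{vhip} and \eqref{ric}, $\dot q=q/\tau-g$. Hence $\dot w=vq+zq/\tau-gz=q^2-gz$, which is \eqref{wdot}. Along a viable motion $q$ is bounded. This forces $g\tau^-\le q\le g\tau^+$, since outside that interval $q$ would diverge.

For $\Delta=w_2-w_1$, equation \eqref{wdot} gives $\dot\Delta=A\Delta-\Gamma(z_2-z_1)$, where
\[
A=\frac{w_1+w_2}{z_2^2}\ge\frac{g\tau^-(z_1+z_2)}{z_2^2},\quad
\Gamma=g+\frac{q_1^2(z_1+z_2)}{z_2^2}.
\]
Since $z_2(t)\le z_2(0)+g/\lambda^-$, the function $A$ has a positive lower bound, and
\[
0<\Gamma/A\le\big(z_2+g(\tau^+)^2\big)/\tau^-\le M(z_2(0)).
\]
Let $\Delta_0$ be the right-hand side of the claimed inequality. Then $\dot\Delta\ge A(\Delta-\Delta_0)$. If $\Delta(0)>\Delta_0$, then $\Delta$ is unbounded, which is impossible because $w_1$ and $w_2$ are bounded.

\section{Proof of Proposition \ref{ext}}\label{a_ext}

We treat the highest motion. The arguments for the lowest motion follow by exchanging the upper and lower objects and reversing the inequalities.

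\emph{Switching time.} Apply $f^+$ from $(z_0,v_0)\in\K$. While the solution is in $\K$, it has $z\in Z(z_0)$ and bounded velocity, and \eqref{edot} gives $e^\dn\ge e_0:=e^\dn(0)$. Choose $z_1\in(\hl,\hu)$ with $v^\dn(z_1)\ge-e_0/2$. Then $v\ge e_0/2$ whenever $z\le z_1$, so $z\ge\min\{z_0,z_1\}>h^-$. If the solution never left $\K$, we would eventually have $z\ge z_1$ and $\dot v\ge f^+(z_1)-g>0$, contradicting the bound on $v$.

So the solution leaves $\K$ in finite time. It cannot do so at $z=h^+$. That would require $h^+=\hu$ and $0\le v\le v^\up(\hu)=0$, and since $\ddot z>0$ there, $z$ would have exceeded $h^+$ just before. It therefore leaves through $e^\up=0$ at a height in $(h^-,h^+)$. At this point $\dot e^\up=f^--f^+<0$. The flow is locally Lipschitz and crosses a $C^1$ curve transversally, so $t^\up$ is locally Lipschitz.

Afterwards, the solution of $\dot z=v^\up(z)$ is unique in forward time because $v^\up$ is decreasing, and it moves monotonically toward $\hu$. Its force is $f^-(z)$ while it moves, and $g\in[f^-(\hu),f^+(\hu)]$ at rest. Hence the highest motion $z^\up(\cdot)$ is viable.

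\emph{A height estimate.} Let $\tilde z$ be any viable motion, from any initial state $(\tilde z_0,\tilde v_0)$, and let $\Delta=\tilde z-z^\up$. On $[0,t^\up]$ we have $\ddot\Delta\le f^+(\tilde z)-f^+(z^\up)\le\lambda^+\Delta_+$, so
\[
\Delta(t)_+\le\Delta(0)_++t\,\dot\Delta(0)_++\lambda^+\!\int_0^t(t-s)\Delta(s)_+\,ds.
\]
Iterating this inequality gives $\Delta\le G$ on $[0,t^\up]$, where
\[
G=(\tilde z_0-z_0)_+\cosh\frac{t^\up}{\tau^-}+\tau^-(\tilde v_0-v_0)_+\sinh\frac{t^\up}{\tau^-}.
\]
For $t\ge t^\up$ we have $\dot\Delta\le v^\up(\tilde z)-v^\up(z^\up)$, which is negative when $\Delta>0$. So $\Delta\le G$ for all $t\ge0$.

Put $W(z,v)=z^2/T^\up(z,v)+zv$. Proposition \ref{comp} yields
\begin{equation}\label{key}
\tilde w(0)-W(z_0,v_0)\le M(\tilde z_0)\,G.
\end{equation}
For equal initial states $G=0$, and \eqref{wdef} gives $\tilde\tau(0)\ge T^\up$. This proves (b). Now take for $\tilde z$ the highest motion from a nearby point of $\K$, and then exchange the two points. Since $t^\up$ is locally bounded, \eqref{key} shows that $W$ is locally Lipschitz. As $T^\up\in[\tau^-,\tau^+]$, so is $T^\up$. This completes (a).

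\emph{Proof of (c).} Fix a time $t$ at which $W$ is differentiable along the trajectory. Let $(z_s,v_s)$ be the state reached after a small time $s>0$ by the highest motion from $(z(t),v(t))$. The remainder of that motion is the highest motion from $(z_s,v_s)$. By \eqref{wdot},
\[
W(z_s,v_s)=W+s(W^2/z^2-gz)+o(s).
\]
Also $z_s-z(t+s)=o(s)$ and $v_s-v(t+s)=s(f^+-f)+o(s)$. Apply \eqref{key} with $(z_0,v_0)=(z(t+s),v(t+s))$ and with $\tilde z$ the highest motion from $(z_s,v_s)$. Dividing by $s$ and letting $s\to0$, we find that $E:=\dot W-(W^2/z^2-gz)$ satisfies
\[
E\ge-M(z)\,\tau^-\sinh(t^\up/\tau^-)\,(f^+-f).
\]
Differentiating $1/T^\up=W/z^2-v/z$ gives
\[
\dot T^\up=\lambda(T^\up)^2-1-(T^\up)^2E/z^2.
\]
Part (c) follows from $(T^\up)^2\le1/\lambda^-$.

\emph{Proof of (d).} By compactness of $Z(z_0)$, it suffices to show that $t^\up\to0$ along any sequence in $\K$ that converges to a point $(z_*,v^\up(z_*))$ with $z_*\in Z(z_0)$. The solution of $\ddot z=f^+(z)-g$ from this point is outside the closure of $\K$ for all small $t>0$. Indeed, if $z_*=h^+$, then $z_*=\hu$, the velocity is zero and the acceleration is positive. Otherwise $\dot e^\up=f^-(z_*)-f^+(z_*)<0$. This also holds if $z_*=h^-=\hl$, where $f^-<g\le f^+$. By continuous dependence, for each small $t>0$ the solutions from all but finitely many points of the sequence have left $\K$ by time $t$.

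\section{Proof of Proposition \ref{hor}}\label{a_hor}

\emph{Regularity and input constraints.} For $\x\in\D$, the function $Q(\x,\cdot)$ is finite on an open interval that meets $[T^\up,T^\dn]$. It tends to infinity at both ends of that interval, and $\partial_\tau^2Q\ge2\epsilon\lambda^-$. Its unconstrained minimizer $\hat\tau$ is thus unique, and it is smooth in $\x$ by the implicit function theorem. We have $\tau^*=\sat_{[T^\up,T^\dn]}(\hat\tau)$, so
\begin{equation}\label{kkt}
\mu>0\Rightarrow\tau^*=T^\up,\qquad \mu<0\Rightarrow\tau^*=T^\dn.
\end{equation}
By Proposition \ref{ext}(a), the functions $\tau^*,\xxi^*,V,\mu,\sigma,\p$ are locally Lipschitz. So is $f$, because $f=f^0$ in a neighborhood of every point with $\sigma=0$. The formulas give $N(\p)\le1$, $f^-\le f\le f^+$, and
\begin{equation}\label{loss}
\sigma_+b^\up(f^+-f)+(-\sigma)_+b^\dn(f-f^-)\le\epsilon\nu.
\end{equation}

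We also record two bounds. Let $\y=\tau^-\dot\rr$ and $\eeta=\rr+\y$. For any $\tau\in[\tau^-,\tau^+]$ and $\xxi=\rr+\tau\dot\rr$,
\begin{equation}\label{Lb}
\|\xxi\|\le\sqrt\Lambda\,L,\qquad L\le\|\xxi\|+\|\rr\|.
\end{equation}
The first follows from $\xxi=\eeta+(\tau/\tau^--1)\y$. The second holds because $\y=(\tau^-/\tau)(\xxi-\rr)$ and $\eeta$ is a convex combination of $\rr$ and $\xxi$.

\emph{Proof of (a).} We drop the asterisks. Along the solution $\tau$ is locally Lipschitz in time. Write $\dot\tau=\lambda\tau^2-1+\Theta$. The chain rule gives, almost everywhere,
\begin{align*}
\dot V={}&\lambda\tau\,\nabla B(\xxi)^T(\xxi-\p)\\
&+2\epsilon\lambda^-(\tau-\tau^d)(\lambda\tau^2-1)+\mu\Theta.
\end{align*}
We bound the three terms in turn. With $N=N(\xxi)<1$,
\[
\nabla B(\xxi)^T\xxi=\sum_j\frac{(\n_j^T\xxi)^2}{1-\n_j^T\xxi}\ge\frac{N^2}{1-N}.
\]
By \eqref{plaw} and $\kappa\ge2$, we have $\p-\xxi=c\,\xxi$ with $c=\min\{\kappa,1/N\}-1\ge1-N$. Since $\lambda\tau\ge\nu$, the first term is at most $-\nu N^2\le-\nu\|\xxi\|^2/R^2$.

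The second term is at most $2\epsilon\lambda^-\tau^+\Lambda=2\epsilon\nu\Lambda^{3/2}$.

For the third term, the sets of times with $\mu>0$ and with $\mu<0$ are open. On them $\tau$ coincides with $T^\up$ and $T^\dn$, respectively, by \eqref{kkt}. Proposition \ref{ext}(c) gives
\[
\mu\Theta\le\mu_+b^\up(f^+-f)+(-\mu)_+b^\dn(f-f^-).
\]
When $L\ge\ell$ we have $\sigma=\mu$, so this is at most $\epsilon\nu$ by \eqref{loss}.

Next, $\dot\rr=(\xxi-\rr)/\tau$ and \eqref{Lb} give
\[
\tfrac{d}{dt}\|\rr\|\le(\|\xxi\|-\|\rr\|)/\tau\le(2\|\xxi\|-L)/\tau.
\]
Therefore, for $L\ge\ell$,
\begin{align*}
\dot U&\le-\frac{\nu\|\xxi\|^2}{R^2}+\frac{2a\|\xxi\|}{\tau^-}-\frac{a\ell}{\tau^+}+3\epsilon\nu\Lambda^{3/2}\\
&\le\frac{a^2R^2}{\nu(\tau^-)^2}-\frac{a\ell}{\tau^+}+3\epsilon\nu\Lambda^{3/2}\\
&=-2\rho+3\epsilon\nu\Lambda^{3/2}\le-\rho,
\end{align*}
where the last step uses \eqref{gains}.

\emph{Proof of (b).} Consider any equation $\ddot\rr=-k_1\rr-k_2\dot\rr$ whose continuous coefficients satisfy
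\begin{equation}\label{kk}
k_1\ge0,\qquad k_2\ge k_1\tau^-,\qquad k_2\ge1/\tau^-.
\end{equation}
With $\alpha_1=k_1\tau^-\ge0$ and $\alpha_2=k_2-1/\tau^-\ge0$, we have $\dot\rr=(\eeta-\rr)/\tau^-$, $\dot\y=-k_2\y-\alpha_1\rr$, and
\[
\dot\eeta=-\alpha_1\eeta+(\alpha_1-\alpha_2)\y=-\alpha_2\eeta+(\alpha_2-\alpha_1)\rr.
\]
Use the first form of $\dot\eeta$ if $\alpha_1\ge\alpha_2$, and the second otherwise. Then each $\va\in\{\rr,\y,\eeta\}$ satisfies $\dot\va=-\alpha\va+\beta\va'$, where $|\beta|\le\alpha$ and $\va'$ is another of the three vectors. The right derivative of $\|\va\|$ is thus at most $\alpha(L-\|\va\|)$, which is zero for a vector attaining the maximum. So $L$ is nonincreasing.

While $L<\ell$, \eqref{Lb} gives $N(\xxi^*)<1/\kappa$, so $\p=\kappa\xxi^*$. The closed loop then has the above form with $k_1=(\kappa-1)\lambda$ and $k_2=\kappa\lambda\tau^*$. These coefficients are bounded and satisfy \eqref{kk} with uniform slack:
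\[
k_1\ge\lambda^-,\quad k_2-k_1\tau^-\ge\nu,\quad k_2-1/\tau^-\ge(\kappa-\Lambda)\nu\ge\nu.
\]
Hence $L$ is nonincreasing and stays below $\ell$. The function $e^{\vartheta(t-t_0)}\rr$ solves an equation of the same form, with coefficients $k_1-\vartheta k_2+\vartheta^2$ and $k_2-2\vartheta$. These satisfy \eqref{kk} for a fixed small $\vartheta>0$. Applying the monotonicity to this function gives the exponential bound.

\section{Proof of Theorem \ref{main}}\label{a_main}

By Proposition \ref{hor}, there is a unique closed-loop solution in $\D$ on a maximal interval $[0,t_{\max})$. It satisfies all constraints there, and $z\in Z(z_0)$, where $z_0=z(0)$.

\emph{Step 1: horizontal bounds.} Until the solution enters $\{L<\ell\}$, we have $0\le U(t)\le U(0)-\rho t$. This bounds $B(\xxi^*)$ and $\|\rr\|$. Afterwards $L<\ell$ and $N(\xxi^*)<1/\kappa$. So on $[0,t_{\max})$ the point $\xxi^*$ stays in a compact subset of $\inte P$, and $\rr$ and $\dot\rr=(\xxi^*-\rr)/\tau^*$ are bounded. Consequently $|\sigma|\le\bar\sigma$ for some constant $\bar\sigma$.

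\emph{Step 2: vertical bounds.} The sum $e^\up+e^\dn=v^\up-v^\dn$ has a positive lower bound on $Z(z_0)$. Hence \eqref{nom} gives $f^0=f^-$ whenever $e^\up$ is below a fixed positive threshold. By Proposition \ref{ext}(d), after reducing the threshold we also have $\bar\sigma b^\up(f^+-f^-)\le\epsilon\nu$ there. Then \eqref{flaw} gives $f=f^-$ for every sign of $\sigma$, and $\dot e^\up>0$ by \eqref{edot}. The same reasoning applies to $e^\dn$. So $e^\up,e^\dn\ge e_1$ on $[0,t_{\max})$ for some $e_1>0$.

Choose $\hl<z_1<z^d<z_2<\hu$ with $v^\dn(z_1)\ge-e_1/2$ and $v^\up(z_2)\le e_1/2$. Then
\begin{equation}\label{trap}
z\le z_1\Rightarrow v\ge e_1/2,\qquad z\ge z_2\Rightarrow v\le-e_1/2.
\end{equation}
Thus $(z,v)$ stays in a compact subset of $\K$. By Step 1 and the continuity of $T^\up$ and $T^\dn$, the state stays in a compact subset of $\D$. Therefore $t_{\max}=\infty$.

\emph{Step 3: convergence.} By Proposition \ref{hor}, the solution enters $\{L<\ell\}$ by time $U(0)/\rho$, and then $L\to0$. So eventually $\sigma=0$ and $\ddot z=f^0(z,v)-g$. By \eqref{trap}, eventually also $z\in[z_1,z_2]$, where $(z,0)\in\K$ and $f^-<g<f^+$.

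The argument of the saturation in \eqref{nom} has negative partial derivatives in $z$ and $v$, and it equals $g$ at $(z^d,0)$. Hence $\varphi(z)=f^0(z,0)-g$ has the sign of $z^d-z$ on $[z_1,z_2]$. The energy $H=v^2/2-\int_{z^d}^z\varphi(s)\,ds$ is positive except at $(z^d,0)$, and
\[
\dot H=v\,\big(f^0(z,v)-f^0(z,0)\big)\le0.
\]
On the limit set of the vertical trajectory $H$ is constant, so $f^0(z,v)=f^0(z,0)$ there. An orbit in this set is therefore a bounded solution of $\ddot z=\varphi(z)$ on $\R$. It must meet $z=z^d$, since otherwise it would be bounded and strictly convex or strictly concave on $\R$. At that instant $f^0(z^d,v)=g$, which forces $v=0$. So $H=0$ on the limit set, and $(z,v)\to(z^d,0)$.

\emph{Step 4: stability.} Near the target $L<\ell/2$, and this persists. The vertical dynamics is then $\ddot z=f^0(z,v)-g$. Near $(z^d,0)$ it is unsaturated and $C^1$ with $\partial_zf^0<0$ and $\partial_vf^0<0$, so its linearization is Hurwitz. Together with Proposition \ref{hor}(b), this proves local exponential stability.

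\section{Proof of Theorem \ref{region}}\label{a_region}

Every state of $\D$ can be steered to the target by Theorem \ref{main}. In particular, $\D\subset\inte\OV$.

Conversely, take an admissible trajectory that comes to rest at $(\rr^f,z^f)$. Then $z^f\in[\hl,\hu]$, since otherwise $\ddot z$ would eventually have a fixed sign and be bounded away from zero. By \eqref{edot}, $e^\up(t_0)\le0$ implies $e^\up(t)\le e^\up(t_0)$ for all $t\ge t_0$. On the other hand, $e^\up\to v^\up(z^f)\ge0$. So $e^\up\ge0$ at all times, with strict inequality if $z^f<\hu$. The margin $e^\dn$ is treated in the same way. Hence the vertical motion is viable, and it starts in $\K$ if the limit is an interior target.

Let $\tau$ be its time constant, $\xxi=\rr+\tau\dot\rr$ and $m_j=1-\n_j^T\xxi$. By \eqref{dcm} and $\p\in P$,
\begin{equation}\label{mj}
\dot m_j\le\lambda\tau m_j.
\end{equation}
Since $m_j$ is bounded and $\lambda\tau\ge\nu$, we get $m_j(0)\ge0$, that is, $\xxi(0)\in P$. If the limit is the target, then $m_j\to1$, so $m_j(0)>0$ and $\xxi(0)\in\inte P$. By Proposition \ref{ext}(b), $\xxi(0)\in S(\x(0))$ whenever the motion starts in $\K$. This proves necessity.

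It remains to examine $\x\in\OV\setminus\D$. By the above, either $e^\up e^\dn=0$, or $(z,v)\in\K$ and $S(\x)$ meets $P$ but not $\inte P$. In the second case $\rr$ lies on the boundary of the convex set
\[
\{\p-\tau\dot\rr\mid \p\in P,\ T^\up\le\tau\le T^\dn\},
\]
which depends only on $(z,v,\dot\rr)$. Both kinds of states form null sets by Fubini's theorem. Moreover, an arbitrarily small change of $v$ in the first case, or of $\rr$ in the second, violates the necessary conditions just proved. Hence $\x\notin\inte\OV$.

\section{Proof of Corollary \ref{time}}\label{a_time}

Evaluate $Q$ at a point of $S(\x_0)$ with $N=1-\delta$. This gives $V(\x_0)\le J(\log(1/\delta)+R)+\epsilon$, and the upper bound follows from $t_\ell\le U(0)/\rho$.

For any admissible input that steers $\x_0$ to the target, Appendix \ref{a_region} gives $\xxi(0)\in S(\x_0)$. So $m_j(0)\le\delta$ for some $j$, and \eqref{mj} yields $m_j(t)\le\delta e^{\lambda^+\tau^+t}$. If $L(t)<\ell$, then \eqref{Lb} gives $m_j(t)>1-1/\kappa\ge1/2$. The lower bound follows.

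\begin{thebibliography}{99}
\bibitem{Koolen12} T. Koolen, T. de Boer, J. Rebula, A. Goswami, and J. Pratt, ``Capturability-based analysis and control of legged locomotion, Part 1,'' \emph{Int. J. Robot. Res.}, 2012.
\bibitem{Pratt06} J. Pratt, J. Carff, S. Drakunov, and A. Goswami, ``Capture point: A step toward humanoid push recovery,'' in \emph{IEEE-RAS Int. Conf. Humanoid Robots}, 2006.
\bibitem{Sugihara09} T. Sugihara, ``Standing stabilizability and stepping maneuver in planar bipedalism based on the best COM-ZMP regulator,'' in \emph{IEEE Int. Conf. Robot. Autom.}, 2009.
\bibitem{Koolen16} T. Koolen, M. Posa, and R. Tedrake, ``Balance control using center of mass height variation: Limitations imposed by unilateral contact,'' in \emph{IEEE-RAS Int. Conf. Humanoid Robots}, 2016.
\bibitem{Garcia19b} G. Garc\'ia, R. Griffin, and J. Pratt, ``0-step capturability, motion decomposition and global feedback control of the 3D variable height-inverted pendulum,'' arXiv:1912.06078, 2019.
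\bibitem{Garcia19a} G. Garc\'ia-Ch\'avez, ``A control approach for the variable-height inverted pendulum based on sliding mode control with input saturation,'' in \emph{IEEE-RAS Int. Conf. Humanoid Robots}, 2019.
\bibitem{Hofslot19} B. J. van Hofslot, R. Griffin, S. Bertrand, and J. Pratt, ``Balancing using vertical center-of-mass motion: A 2-D analysis from model to robot,'' \emph{IEEE Robot. Autom. Lett.}, 2019.
\bibitem{Caron20a} S. Caron, A. Escande, L. Lanari, and B. Mallein, ``Capturability-based pattern generation for walking with variable height,'' \emph{IEEE Trans. Robot.}, 2020, arXiv:1801.07022.
\bibitem{Caron20b} S. Caron, ``Biped stabilization by linear feedback of the variable-height inverted pendulum model,'' in \emph{IEEE Int. Conf. Robot. Autom.}, 2020, arXiv:1909.07732.
\bibitem{Liu21} J. Liu, H. Chen, P. M. Wensing, and W. Zhang, ``Instantaneous capture input for balancing the variable height inverted pendulum,'' \emph{IEEE Robot. Autom. Lett.}, 2021, arXiv:2106.14741.
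\bibitem{Hauser04} J. Hauser, A. Saccon, and R. Frezza, ``Achievable motorcycle trajectories,'' in \emph{IEEE Conf. Decision and Control}, 2004.
\bibitem{Hopkins14} M. A. Hopkins, D. W. Hong, and A. Leonessa, ``Humanoid locomotion on uneven terrain using the time-varying divergent component of motion,'' in \emph{IEEE-RAS Int. Conf. Humanoid Robots}, 2014.
\bibitem{Hartman} P. Hartman, \emph{Ordinary Differential Equations}. Wiley, 1964.
\bibitem{Freeman96} R. A. Freeman and P. V. Kokotovi\'c, \emph{Robust Nonlinear Control Design}. Birkh\"auser, 1996.
\end{thebibliography}

\end{document}
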